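# Nonsmooth Saddle-Point Problems Decouple: Near-Optimal Separate Counts of Primal and Dual Subgradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many partial subgradients in each variable are needed to find an $\epsilon$-saddle point of a convex-concave function with bounded subgradients over compact convex sets in $\mathbb R^n$ and $\mathbb R^m$. Up to logarithmic factors, cutting-plane methods on the product use $n+m$ subgradients of each kind, while dual methods with an inner minimization use $nm$ primal and $m$ dual subgradients. We give a deterministic method that uses $\tilde O(n)$ primal subgradients, $\tilde O(m)$ dual subgradients, and no function values. On either side, the dimension can be replaced by the dimension-free bound of the subgradient method. Each count is therefore, up to logarithmic factors, the worst-case cost of optimizing over that variable alone.

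When the function is a sum of terms with separate primal blocks, a block of dimension $n_i$ needs only $\tilde O(n_i+m)$ subgradients, whatever the dimensions of the other blocks. We also prove that the decoupling fails if the maximization is replaced by a minimization: for jointly convex functions and $m\le n$, even a randomized method with function values needs $\tilde\Omega(nm)$ subgradients in the large block or $\tilde\Omega(n)$ in the small one. All our bounds count calls to exact oracles, not arithmetic or communication.

**Keywords:** saddle-point subgradient methods, oracle complexity, cutting planes, Lagrangian decomposition, lower bounds.

## 1 Introduction

This paper concerns the problem

$$\min_{x\in X}\max_{\mu\in M}\mathcal L(x,\mu),$$

where $X\subset\mathbb R^n$ and $M\subset\mathbb R^m$ are compact convex sets, and $\mathcal L$ is convex in $x$, concave in $\mu$, and has bounded subgradients. In resource allocation, $x$ describes the decisions of the agents and $\mu$ is a price vector. A subgradient in $x$ is then a local computation, while a subgradient in $\mu$ is a measurement of the excess demand of the whole system. These operations have different costs, and we count them separately.

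There are two classical approaches. Dual decomposition, in the tradition of Dantzig and Wolfe [4], needs few price updates but minimizes the Lagrangian anew at each price. Its primal work is the product of the two one-sided complexities. Nedić and Ozdaglar [14] avoid the inner minimizations by averaging the iterates of the Arrow–Hurwicz–Uzawa method [1]. Their method, however, updates the prices as often as the primal variables, which is of order $\epsilon^{-2}$ times for accuracy $\epsilon$. Cutting-plane methods on $X\times M$ (see Nemirovski, Onn, and Rothblum [15]) also call both oracles at every step.

We ask whether one can have the number of price updates of a dual method together with the primal work of a *single* Lagrangian minimization. Our first main result (Proposition 2) is that one can, up to logarithmic factors, using only the partial subgradients that are used in [14]. Let $G_1,G_0$ bound the primal and dual subgradients, and let $R_1,R_0$ bound the diameters of $X$ and $M$. Our method uses

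$$\tilde O\big(\min\{n,\,1+(G_1R_1/\epsilon)^2\}\big)\ \text{ primal and }\ \tilde O\big(\min\{m,\,1+(G_0R_0/\epsilon)^2\}\big)\ \text{ dual subgradients.}$$

These are the costs of the two one-sided problems. When both minima are attained by the dimension-free terms, such bounds can also be had by taking several subgradient steps in one variable for each step in the other. The content of the result lies in the remaining cases. If function values are available, an elementary version of the method avoids the extra logarithmic factors (Proposition 1).

Our second main result (Proposition 3) concerns sums $\mathcal L(x,\mu)=\sum_{i=1}^N\mathcal L_i(x_i,\mu)$ over a product of sets $X_i\subset\mathbb R^{n_i}$. It bounds the work of every block individually, with only a polylogarithmic dependence on $N$. The table gives the dimension-dependent bounds, with $n=\sum_i n_i$ and logarithmic factors omitted.

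| Method | Subgradients in block $i$ | Dual subgradients |
|---|---|---|
| Cutting planes on $X\times M$ | $n+m$ | $n+m$ |
| Dual cutting planes with inner minimization | $n_im$ | $m$ |
| This paper | $n_i+m$ (only $n$ if $N=1$) | $m$ |
| Deterministic lower bound | $n_i$ | $m$ |

Our third main result (Proposition 5) shows that the opposite curvatures in $x$ and $\mu$ are essential. Suppose that a *jointly convex* function of two blocks, of dimensions $n\ge m$, is minimized to inverse polynomial accuracy with $T_x$ and $T_y$ partial subgradients. Then $T_x+mT_y=\Omega(nm/\ln n)$ in the worst case. In this accounting, min-max problems are polynomially easier than min-min problems, and hence than monotone variational inequalities.

Separate oracle counts have been studied mainly under smoothness assumptions. Examples are the gradient sliding of Lan [11] and the work of Nguyen et al. [17] on multiblock saddle problems with smooth coupling. Kovalev, Gasnikov, and Malinovsky [10] separate the counts for smooth strongly convex min-min problems, in contrast with Proposition 5. Gladin et al. [8] nest an inner solver in a cutting-plane method for a low-dimensional block. Fomin and Gasnikov [7] show that the inner solves need not be accurate when the large block is smooth and strongly convex.

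The closest nonsmooth result known to us is due to Dong et al. [5]. They minimize a sum of convex functions, each depending on $d_i$ coordinates, with $\tilde O(\sum_i d_i)$ subgradients in total. There the coupling between the terms is known in advance. Here it is nonlinear and unknown, and we bound the calls of each block as well as the dual calls.

Several of our ingredients come from earlier work. The two models in Section 3 are those of the level method of Lemaréchal, Nemirovskii, and Nesterov [12]. Choosing the type of step by a function value goes back to Polyak [19]. Interrupting an inner solve at a target value is the on-demand accuracy of de Oliveira and Sagastizábal [18]. Our averaging weights are accuracy certificates in the sense of [15]. Centroids of exponential densities on convex sets appear in [2, 5], and the reweighting in Section 4.3 is in the spirit of Clarkson [3]. What we add is a way to keep the primal cuts valid when the price changes, so that the inner work is paid for once rather than at every price.

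Section 2 states the problem and recalls two cutting rules. Section 3 gives the method with function values. Section 4 removes the values and treats many blocks. Section 5 applies the results to Lagrangian duality, Section 6 contains the lower bounds, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notation and Terminology

We write $x'y$ for the inner product, $\|x\|$ for the Euclidean norm, $x^j$ for a component of $x$, and $\mathcal P_Y$ for the projection on $Y$. We put $t^+=\max\{t,0\}$ and $\ln^+t=(\ln t)^+$. A *convex body* is a compact convex set with nonempty interior. Every compact convex set with more than one point is a convex body in its affine hull. *Weights* are nonnegative numbers that sum to one. The constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides powers of the logarithm $\ell$ defined in (1).

We use the following inequality of Grünbaum [9], in its form for log-concave densities [13].

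**Theorem 1** *(Centroid Inequality)* Under a log-concave probability density on $\mathbb R^d$, every closed half-space containing the mean has probability at least $1/e$.

Thus, removing such a half-space multiplies the mass by at most $e^{-\kappa}$, where $\kappa=-\ln(1-1/e)>0.45$.

### 2.2 Saddle-Point Problem

Let $X_i\subset\mathbb R^{n_i}$, $i=1,\dots,N$, and $M\subset\mathbb R^m$ be known convex bodies. Let $X=X_1\times\dots\times X_N$, $n=\sum_in_i$, and

$$\mathcal L(x,\mu)=\sum_{i=1}^N\mathcal L_i(x_i,\mu),$$

where each $\mathcal L_i$ is convex-concave on $X_i\times M$. The case $N=1$ is the general convex-concave problem.

The *$i$th primal oracle* returns a subgradient of $\mathcal L_i(\cdot,\mu)$ at $x_i$, for any $(x_i,\mu)\in X_i\times M$. The *dual oracle* returns a supergradient $\mathcal L_\mu(x,\mu)$ of $\mathcal L(x,\cdot)$ at $\mu$, for any $(x,\mu)\in X\times M$.

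**Assumption 1** *(Bounded Subgradients)* The answers of the $i$th primal oracle have norm at most $G_i$, and those of the dual oracle have norm at most $G_0$. The diameters of $X_i$ and $M$ are at most $R_i$ and $R_0$. These positive constants are known.

Throughout, we let

$$V=\sum_{i=0}^NG_iR_i,\qquad 0<\epsilon\le V/3,\qquad \ell=\ln(NV/\epsilon).\tag{1}$$

We also set $C_0=\min\{m,1+(G_0R_0/\epsilon)^2\}$ and, when $N=1$, $C_1=\min\{n,1+(G_1R_1/\epsilon)^2\}$.

Define

$$p(x)=\max_{\mu\in M}\mathcal L(x,\mu),\qquad q(\mu)=\min_{x\in X}\mathcal L(x,\mu).$$

Then $q(\mu)\le p(x)$ for all $x$ and $\mu$, and $p$ varies by at most $V$ over $X$. A pair $(x,\mu)$ is an *$\epsilon$-saddle point* if $p(x)-q(\mu)\le\epsilon$.

### 2.3 Cutting Rules

Let $Y\subset\mathbb R^d$ be a convex body of diameter at most $R$, and let $\delta>0$. A *cutting rule* proposes points $y_1,y_2,\dots\in Y$. After each proposal it receives an arbitrary answer $s_k$ with $\|s_k\|\le G$. It *halts* as soon as

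$$\min_{y\in Y}\max_k s_k'(y-y_k)\ge-\delta .$$

By the minimax theorem, there are then weights $\pi_k$, computable from the proposals and answers, such that

$$\sum_k\pi_ks_k'(y-y_k)\ge-\delta\qquad\text{for all }y\in Y.\tag{2}$$

The following bounds are classical (see [15, 16]). We include the proof because it matters here that the answers need not come from a single function.

**Lemma 1** *(Cutting Rules)*

(a) If $y_{k+1}$ is the centroid of $Y_k=\{y\in Y\mid s_j'(y-y_j)\le0,\ j\le k\}$, the rule halts after at most $1+3d\ln^+(GR/\delta)$ answers.

(b) If $y_{k+1}=\mathcal P_Y[y_k-\delta s_k/G^2]$, the rule halts after at most $1+(GR/\delta)^2$ answers.

**Proof.** Suppose that the rule has not halted after $k\ge1$ answers. Then some $\bar y\in Y$ satisfies $s_j'(\bar y-y_j)<-\delta$ for all $j\le k$. In particular, $s_j\ne0$ and $\delta<GR$.

(a) The set $Y_k$ contains $\bar y+\frac{\delta}{GR}(Y-\bar y)$. Theorem 1 gives $(\delta/GR)^d\le e^{-\kappa k}$.

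(b) Since the projection is nonexpansive, $\|y_{j+1}-\bar y\|^2\le\|y_j-\bar y\|^2-\delta^2/G^2$ for $j\le k$. Hence $k\delta^2/G^2\le R^2$. ∎

## 3 Switching Method with Function Values

In this section $N=1$ and the values of $\mathcal L$ can be observed. The idea is to compare $\mathcal L(x,\mu)$ with a level $v$. If $\mathcal L(x,\mu)\ge v$, a primal subgradient separates $x$ from the set $\{p<v\}$, which does not depend on the current price. Otherwise, a dual subgradient separates $\mu$ from $\{q>v\}$. Only one side has to move.

Each primal call at a pair $(x,\mu)$, with answer $s$, gives the affine minorant $\mathcal L(x,\mu)+s'(\cdot-x)$ of $\mathcal L(\cdot,\mu)$. Let $\phi$ be the maximum of all minorants obtained so far. Similarly, let $\psi$ be the minimum of the affine majorants obtained from the dual calls. We start with one call of each kind at a common pair.

The method works in phases. At the start of a phase, set

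$$\Delta=\max_M\psi-\min_X\phi,\qquad v=\tfrac12\big(\max_M\psi+\min_X\phi\big),$$

and stop if $\Delta\le\epsilon$. Otherwise keep $\Delta$ and $v$ fixed and repeat the following step:

> Evaluate $\mathcal L(x,\mu)$ at the current pair. If the value is at least $v$, call the primal oracle and update $\phi$ and $x$. Otherwise, call the dual oracle and update $\psi$ and $\mu$.

The phase ends as soon as $\min_X\phi\ge v-\Delta/4$ or $\max_M\psi\le v+\Delta/4$.

The primal side uses one of two options throughout. Either $x$ is the centroid of $\{u\in X\mid\phi(u)\le v\}$, or $x$ follows the rule of Lemma 1(b) with $\delta=\Delta/4$, restarted in each phase. The dual side independently uses one of the two symmetric options.

**Proposition 1** Let $N=1$, let Assumption 1 hold, and let function values be available. With the better option on each side, the switching method yields an $\epsilon$-saddle point after

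$$O\big(\min\{n\ell,\ (G_1R_1/\epsilon)^2+\ell\}\big)\ \text{ primal calls and }\ O\big(\min\{m\ell,\ (G_0R_0/\epsilon)^2+\ell\}\big)\ \text{ dual calls.}$$

It uses one function value per call. The same two bounds hold for the numbers of distinct points $x$ and $\mu$ that it examines.

**Proof.** By the minimax theorem, some weighted average of the minorants is at least $\min_X\phi$ on all of $X$. Let $\hat\mu$ be the corresponding average of their prices. Concavity in $\mu$ gives $q(\hat\mu)\ge\min_X\phi$. In the same way we obtain $\hat x$ with $p(\hat x)\le\max_M\psi$. Thus the stopping test yields an $\epsilon$-saddle point. Initially $\Delta\le V$, and each phase multiplies $\Delta$ by at most $3/4$. The number $J$ of phases is therefore $O(\ell)$.

By symmetry it suffices to count the primal calls. Let $k_j$ be their number in phase $j$.

Under the second option, the phase is over by the time the rule halts, since each minorant added in the phase is at least $v$ at its own query point. Hence $k_j\le1+16(G_1R_1/\Delta)^2$. The values of $\Delta$ exceed $\epsilon$ and decrease geometrically, so $\sum_jk_j=O(\ell+(G_1R_1/\epsilon)^2)$.

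Under the centroid option, consider the subsets $S=\{\phi\le v\}$ and $S'=\{\phi\le v+\Delta/2\}$ of $X$. Let $W_j$ be the volume of $S'$ just before the last primal call of phase $j$, or at the start of that phase if $k_j=0$. Let $W_0=\operatorname{vol}X$.

The set $S'$ never grows, even between phases, because $\phi$ increases and $v+\Delta/2$ does not. Hence $\operatorname{vol}S\le W_{j-1}$ at the start of phase $j$. Each primal call of the phase other than the last has a nonzero answer, and it removes a half-space containing the centroid of $S$. Moreover, $\min\phi<v-\Delta/4$ while the phase lasts. By convexity, $S'$ then lies in the dilation of $S$ by the factor 3 about a minimizer $\bar x$ of $\phi$. Therefore

$$W_j\le3^ne^{-\kappa(k_j-1)}W_{j-1}.$$

At the same moment, $S'$ contains $\bar x+\frac{\epsilon}{2V}(X-\bar x)$, so that $W_J\ge(\epsilon/2V)^nW_0$. It follows that

$$\kappa\sum_{j=1}^J(k_j-1)\le nJ\ln3+n\ln(2V/\epsilon)=O(n\ell).$$

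Finally, $x$ changes only after a primal call or at the start of a phase. ∎

## 4 Subgradient Method without Function Values

Recovering function values to accuracy $\epsilon$ by integrating subgradients could cost a power of $1/\epsilon$. We instead measure the level from the unknown number $p(a)$, where $a$ is the current primal solution. It then suffices to estimate *decreases* along segments to within a factor of two.

### 4.1 Basic Relations

**Lemma 2** *(Line Search)* Let $h$ be convex on $[0,1]$, with an oracle that returns a subgradient $\dot h(t)\in[-V,V]$ at every point. Let $0<\xi\le V$. With at most $2\lceil\log_2(2V/\xi)\rceil$ calls one can find $\bar t\in[0,1]$ and $D\ge0$ such that

$$h(0)-h(\bar t)\ge D,\qquad h(0)-\min_{[0,1]} h\le2D+\xi .$$

**Proof.** Let $r=\lceil\log_2(2V/\xi)\rceil$. Bisect $[0,1]$ a total of $r$ times, keeping the right half when $\dot h<0$ at the midpoint and the left half otherwise. Let $\bar t$ be the left endpoint of the last interval. This interval contains a minimizer and $h$ is $V$-Lipschitz, so $h(\bar t)-\min h\le\xi/2$. If $\bar t=0$, take $D=0$.

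Otherwise $\dot h(\bar t)<0$, and $h$ decreases on $[0,\bar t]$. Put $t_k=2^{-k}\bar t$, $\sigma_k=-\dot h(t_k)>0$, and

$$D=\tfrac12\sum_{k=0}^r\sigma_kt_k .$$

This takes $r$ further calls. The subgradient inequality at $t_k$ gives

$$h(t_{k+1})-h(t_k)\ge\tfrac12\sigma_kt_k\quad(0\le k\le r),\qquad h(t_k)-h(t_{k-1})\le\sigma_kt_k\quad(1\le k\le r).$$

Summing the first relations and using $h(0)\ge h(t_{r+1})$ yields $h(0)-h(\bar t)\ge D$. Summing the second and using $h(0)-h(t_r)\le\xi/2$ yields $h(0)-h(\bar t)\le2D+\xi/2$. ∎

We now describe one *phase*. Its input is a point $a\in X$ and a tolerance $\delta\in(\epsilon/24,V/24]$. On $M$ we use the better of the two rules of Lemma 1, with tolerance $\delta$. Let $K$ be the resulting integer bound on its number of answers, so that $K=O(C_0\ell)$.

For $i\le N$ and $j\le K$ we keep a convex function $\phi_{ij}$ on $X_i$, initially equal to the constant $-V$. We write $\Phi_j(x)=\sum_i\phi_{ij}(x_i)$. The phase also uses a *selection rule*, specified in Sections 4.2 and 4.3.

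**Step 0.** Run the cutting rule on $M$ until it halts, answering each proposal $\mu$ with $-\mathcal L_\mu(a,\mu)$. Let $b$ be the average of the proposals with the weights in (2). Then restart the rule, and perform Steps 1–3 for each of its proposals $\mu_j$, $j=1,2,\dots$

**Step 1.** Apply Lemma 2 to $h(t)=-\mathcal L(a,\mu_j+t(b-\mu_j))$ with $\xi=\delta$. If $D\ge2\delta$, set $x^{(j)}=a$ and go to Step 3.

**Step 2.** Set $D_i=0$ and $y_i=a_i$ for all $i$, and repeat the following.

- (i) Obtain a block $i$ and a point $c\in X_i$ from the selection rule.
- (ii) Apply Lemma 2 to $h(t)=\mathcal L_i(a_i+t(c-a_i),\mu_j)$ with $\xi=\delta/N$. If $D>D_i$, set $D_i=D$ and $y_i=a_i+\bar t(c-a_i)$.
- (iii) If $\sum_iD_i\ge2\delta$, set $x^{(j)}=(y_1,\dots,y_N)$ and go to Step 3.
- (iv) Otherwise, *cut block $i$*: obtain a subgradient $s$ of $\mathcal L_i(\cdot,\mu_j)$ at $c$, and replace $\phi_{ij}$ by $\max\{\phi_{ij},\,s'(\cdot-c)\}$. End the phase if

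$$\min_{x\in X}\max_{k\le K}\Phi_k(x)\ge-\delta .\tag{3}$$

**Step 3.** Answer the proposal $\mu_j$ with $-\mathcal L_\mu(x^{(j)},\mu_j)$. End the phase if the rule on $M$ halts.

**Lemma 3** *(Outcome of a Phase)* The following vectors can be computed without further oracle calls.

(a) If the phase ends in Step 3, a vector $a^{\rm new}\in X$ with $p(a^{\rm new})\le p(a)-\delta$.

(b) If the phase ends in Step 2, a vector $\hat\mu\in M$ with $q(\hat\mu)\ge p(a)-12\delta$.

**Proof.** (a) Every response $x^{(j)}$ satisfies

$$\mathcal L(x^{(j)},\mu_j)\le p(a)-2\delta .\tag{4}$$

Indeed, if it comes from Step 1, then $\mathcal L(a,\cdot)$ exceeds $\mathcal L(a,\mu_j)$ by at least $2\delta$ somewhere in $M$. If it comes from Step 2, then $\mathcal L(x^{(j)},\mu_j)\le\mathcal L(a,\mu_j)-\sum_iD_i$.

Let $a^{\rm new}=\sum_j\pi_jx^{(j)}$, with the weights in (2). By convexity in $x$, the supergradient inequality, and relations (2) and (4), we have for every $\mu\in M$,

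$$\mathcal L(a^{\rm new},\mu)\le\sum_j\pi_j\big[\mathcal L(x^{(j)},\mu_j)+\mathcal L_\mu(x^{(j)},\mu_j)'(\mu-\mu_j)\big]\le p(a)-\delta .$$

(b) In Step 0, relation (2) and concavity in $\mu$ give $\mathcal L(a,b)\ge p(a)-\delta$. Let $I$ be the set of indices $j$ for which a cut was made at the price $\mu_j$. For $j\in I$, Step 1 returned $D<2\delta$. Lemma 2 then gives

$$\mathcal L(a,\mu_j)\ge\mathcal L(a,b)-5\delta\ge p(a)-6\delta .\tag{5}$$

Let $D_{ij}$ be the value of $D_i$ at the time of the last cut, in any block, made at the price $\mu_j$. The test in (iii) failed at that time, so $\sum_iD_{ij}<2\delta$. By Lemma 2, each point $c$ at which block $i$ was cut at this price satisfies

$$\mathcal L_i(c,\mu_j)\ge\mathcal L_i(a_i,\mu_j)-2D_{ij}-\delta/N .$$

We combine this with the subgradient inequality at $c$ and with the bound $\mathcal L_i(x_i,\mu_j)\ge\mathcal L_i(a_i,\mu_j)-V$. The result is

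$$\mathcal L_i(x_i,\mu_j)\ge\mathcal L_i(a_i,\mu_j)-2D_{ij}-\delta/N+\phi_{ij}(x_i)\qquad\text{for all }x_i\in X_i .$$

Summing over $i$ and using (5), we obtain

$$\mathcal L(x,\mu_j)\ge p(a)-11\delta+\Phi_j(x)\qquad\text{for all }x\in X,\ j\in I.\tag{6}$$

For $j\notin I$ we have $\Phi_j\equiv-NV<-\delta$. Hence (3) remains true when the maximum is restricted to $I$. By the minimax theorem, there are weights $\pi_j$ on $I$ with $\sum_j\pi_j\Phi_j\ge-\delta$ on $X$. Let $\hat\mu=\sum_j\pi_j\mu_j$. Concavity in $\mu$ and (6) give $q(\hat\mu)\ge p(a)-12\delta$. ∎

### 4.2 Approximate Saddle Points

The complete method starts with any $a\in X$ and $\delta=V/24$, and runs phases repeatedly. After outcome (a) of Lemma 3, it replaces $a$ by $a^{\rm new}$. After outcome (b), it returns $(a,\hat\mu)$ if $12\delta\le\epsilon$, and otherwise halves $\delta$. In particular, $\delta>\epsilon/24$ in every phase.

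**Lemma 4** *(Oracle Counts)* Suppose that the selection rule allows at most $T_i$ cuts of block $i$ in any phase. Then the method returns an $\epsilon$-saddle point after $O(\ell)$ phases. It makes $O(C_0\ell^3)$ dual calls and $O((T_i+C_0\ell)\ell^2)$ calls to the $i$th primal oracle.

**Proof.** Whenever a value of $\delta$ is first used, we have $p(a)-\min_Xp\le24\delta$. This holds initially by the choice of $\delta$, and afterwards by Lemma 3(b) and the relation $q(\hat\mu)\le\min_Xp$. By Lemma 3(a), each value of $\delta$ is therefore used in at most 25 phases. So there are $O(\ell)$ phases, and the returned pair satisfies $p(a)-q(\hat\mu)\le\epsilon$.

Each line search takes $O(\ell)$ calls, so a phase makes $O(K\ell)$ dual calls. Every selection either leads to a cut or ends the work at the current price. Hence block $i$ is selected at most $T_i+K$ times in a phase, at a cost of $O(\ell)$ calls each time. ∎

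**Proposition 2** Let $N=1$ and let Assumption 1 hold. There is a deterministic method that uses no function values and finds an $\epsilon$-saddle point with

$$O(C_1\ell^3)\ \text{ primal calls and }\ O(C_0\ell^3)\ \text{ dual calls.}$$

**Proof.** Exchanging the two variables and changing the sign of $\mathcal L$ preserves $\epsilon$-saddle points. We may therefore assume that $C_0\le C_1$.

As the selection rule, take the better rule of Lemma 1 on $X$, with tolerance $\delta$. Start it once per phase, give it as answers the subgradients obtained in Step 2(iv), and do not restart it when the price changes. If it halts, then (3) holds. Thus $T_1=O(C_1\ell)$, and Lemma 4 gives the result. ∎

### 4.3 Many Primal Blocks

With several blocks, the validity of a cut is a statement about a sum over the blocks. An optimal point $x_i^*$ may well be worse for $\mathcal L_i(\cdot,\mu_j)$ than the query point $c$. We therefore cannot discard a part of $X_i$ alone.

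We give each block one extra coordinate per price, which represents its share of the level, and we cut in the enlarged space. A block receives more weight each time it is cut. This prevents the cuts from concentrating on a few blocks.

Fix a phase, and let

$$d_i=n_i+K,\qquad\theta=\frac{\delta}{2NV},\qquad\Lambda=\ln\frac3\theta,\qquad\eta_i=\frac{\kappa}{2\Lambda d_i}.$$

Let $\nu_i$ be the uniform probability measure on $Z_i=X_i\times[-V,2V]^K$. If block $i$ has been cut $k_i$ times so far in the phase, put

$$w_i=\frac{(1+\eta_i)^{k_i}}{d_i},\qquad Q_i=\big\{(u,t)\in Z_i\ \big|\ t^j\ge\phi_{ij}(u)\text{ for all }j\le K\big\}.$$

Since $|\phi_{ij}|\le V$, each $Q_i$ is a convex body. For $\lambda\in\mathbb R^K_+$, define the smooth convex function

$$\Psi(\lambda)=\sum_{i=1}^Nw_i\ln\int_{Q_i}e^{-\lambda't/w_i}\,d\nu_i(u,t).$$

**Weighted centroid rule.** Let $\lambda$ minimize $\Psi$ over $\mathbb R^K_+$. Let $(c_i,\tau_i)$ be the mean of the density on $Q_i$ that is proportional to $e^{-\lambda't/w_i}$. At the price $\mu_j$, select the first block $i$ with $\tau_i^j\le0$, together with the point $c_i$.

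**Lemma 5** *(Cuts per Block)* The weighted centroid rule is well defined as long as (3) fails. Under this rule, block $i$ is cut at most $1+9\Lambda d_i\ln(2N)$ times in a phase.

**Proof.** We first bound $\Psi$ from below. If (3) fails, there is $\bar x\in X$ with $\Phi_j(\bar x)<-\delta$ for all $j\le K$. On the set $\bar x_i+\theta(X_i-\bar x_i)$ we have $\phi_{ij}\le\phi_{ij}(\bar x_i)+\theta V$. Hence $Q_i$ contains

$$\big(\bar x_i+\theta(X_i-\bar x_i)\big)\times\prod_{j=1}^K\big[\phi_{ij}(\bar x_i)+\theta V,\ \phi_{ij}(\bar x_i)+2\theta V\big].$$

This set has $\nu_i$-measure $\theta^{n_i}(\theta/3)^K\ge e^{-\Lambda d_i}$. Restricting each integral to it and using $2N\theta V=\delta$, we obtain

$$\Psi(\lambda)\ge-\Lambda\sum_id_iw_i+\sum_j\lambda^j\big(-\Phi_j(\bar x)-\delta\big).\tag{7}$$

The coefficient of every $\lambda^j$ is positive, so $\Psi$ attains its minimum over $\mathbb R_+^K$. At a minimizer,

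$$0\le\frac{\partial\Psi}{\partial\lambda^j}=-\sum_i\tau_i^j\qquad\text{for every }j.$$

Thus a block with $\tau_i^j\le0$ exists.

We next bound $\min\Psi$ from above. Initially $\min\Psi\le\Psi(0)=0$, and $\Psi$ changes only when a cut is made. Up to a null set, a cut of block $i$ at the price $\mu_j$ removes from $Q_i$ the half-space

$$\{(u,t)\mid s'(u-c_i)\ge t^j\}.$$

This half-space contains the mean $(c_i,\tau_i)$, because $\tau_i^j\le0$. By Theorem 1, the removal lowers $\Psi$ at the current minimizer by at least $\kappa w_i$.

The subsequent increase of $w_i$ does not raise $\Psi$. Indeed, the $i$th term of $\Psi$ is the logarithm of the power mean of order $1/w_i$ of the function $e^{-\lambda't}\mathbf 1_{Q_i}$ under the probability measure $\nu_i$. Power means are nondecreasing in their order.

Summing over all cuts made so far, we find

$$\min\Psi\le-\kappa\sum_i\sum_{k=0}^{k_i-1}\frac{(1+\eta_i)^k}{d_i}=-2\Lambda\sum_i(d_iw_i-1).\tag{8}$$

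Relations (7) and (8) imply that $\sum_id_iw_i\le2N$ whenever (3) fails. In particular, $(1+\eta_i)^{k_i}\le2N$. Since $\eta_i\le1$, it follows that

$$k_i\le\frac{2\ln(2N)}{\eta_i}\le9\Lambda d_i\ln(2N).$$

This bound holds just before every cut, which proves the claim. ∎

**Proposition 3** Let $N\ge1$ and let Assumption 1 hold. The method of Section 4.2 with the weighted centroid rule is deterministic, uses no function values, and finds an $\epsilon$-saddle point. It makes $O(C_0\ell^3)$ dual calls and, simultaneously for every $i$,

$$O\big((n_i+C_0\ell)\,\ell^3\ln(2N)\big)$$

calls to the $i$th primal oracle. Here $C_0\le m$.

**Proof.** We have $\Lambda=O(\ell)$ and $d_i=O(n_i+C_0\ell)$. Apply Lemmas 4 and 5. ∎

## 5 Lagrangian Duality

Consider the resource allocation problem

$$\text{minimize }\ f(x)=\sum_{i=1}^Nf_i(x_i)\qquad\text{subject to }\ g(x)=\sum_{i=1}^Ng_i(x_i)\le0,\quad x\in X,\tag{9}$$

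with optimal value $f^*$. Each $f_i$ and each of the $m$ components of each $g_i$ is convex and has bounded subgradients on the convex body $X_i$. The case $N=1$ covers the nonseparable problems that motivate [14].

**Assumption 2** *(Slater Condition)* We are given $\bar x\in X$ and $\gamma>0$ such that $g^j(\bar x)\le-\gamma$ for all $j$. We are also given $B>0$ such that $B\ge(f(\bar x)-f^*)/\gamma$.

Any lower bound on $f^*$ provides such a $B$. As in [14], we use the Slater vector to truncate the multipliers. We take

$$M=\{\mu\ge0\mid\|\mu\|_1\le B\},\qquad\mathcal L_i(x_i,\mu)=f_i(x_i)+\mu'g_i(x_i).$$

**Proposition 4** Let Assumption 2 hold, and let the constants of Assumption 1 be given for this Lagrangian. One can find a *feasible* vector $\tilde x$ for (9) and a multiplier $\hat\mu\ge0$ such that

$$q(\hat\mu)\le f^*\le f(\tilde x)\le q(\hat\mu)+\epsilon .$$

This takes $O(m\ell^2)$ evaluations of $g$. The agents are queried at $O(m\ell^2)$ distinct prices. Agent $i$ computes $O((n_i+m\ell)\ell^3\ln(2N))$ subgradients of its own Lagrangian over all prices together.

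**Proof.** Apply Proposition 3. Since $\mathcal L_\mu(x,\mu)=g(x)$ does not depend on $\mu$, Steps 0 and 1 of a phase need only the vector $g(a)$. A phase therefore uses at most $K+1$ evaluations of $g$, and it queries the agents at no more than $K$ prices.

Let $(a,\hat\mu)$ be the output, and let $\sigma=\max_jg^j(a)^+$, so that $p(a)=f(a)+B\sigma$. Put

$$\tilde x=\frac{\gamma a+\sigma\bar x}{\gamma+\sigma}.$$

By convexity $g(\tilde x)\le0$, and

$$0\le f(\tilde x)-f^*\le\frac{\gamma(f(a)-f^*)+\sigma\gamma B}{\gamma+\sigma}=\frac{\gamma}{\gamma+\sigma}\big(p(a)-f^*\big).$$

Hence $f(\tilde x)\le p(a)\le q(\hat\mu)+\epsilon$. The relation $q(\hat\mu)\le f^*$ is weak duality. ∎

Consider an agent with at least as many variables as there are resources. Up to logarithmic factors, its total number of subgradients is the worst-case number for solving its subproblem to high accuracy *once*, at a single fixed price.

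## 6 Lower Bounds

### 6.1 Saddle-Point Problems

The optimality of our counts follows from the classical bounds of Nemirovski and Yudin [16].

**Theorem 2** *(Convex Minimization)* There is an absolute constant $c>0$ with the following property. Consider a deterministic method that uses values and subgradients to find an $\epsilon$-minimizer of every convex function with subgradients bounded by $G$ on a Euclidean ball of diameter $R$ in $\mathbb R^d$. If $\epsilon\le cGR$, it examines at least $c\min\{d,(GR/\epsilon)^2\}$ points in the worst case. If $\epsilon\le cGR/d^2$, it examines at least $cd\ln(GR/\epsilon)$ points.

Let the sets be balls, and let $\mathcal L$ depend only on $x_i$, or only on $\mu$. The other subgradient oracles then give no information, and an $\epsilon$-saddle point solves the remaining one-sided problem. For deterministic methods, and in the ranges of $\epsilon$ given in Theorem 2, this has three consequences.

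- Both counts in Proposition 2 are optimal up to factors $O(\ell^3)$.
- The dual count in Proposition 3 is optimal up to logarithmic factors. So is the count of every block with $C_0\le n_i\le(G_iR_i/\epsilon)^2$.
- If $G_0R_0=G_1R_1$ and $\epsilon\le cG_1R_1/\max\{n,m\}^2$, the numbers of distinct primal points and of distinct prices in Proposition 1 are simultaneously optimal up to constant factors.

### 6.2 Joint Minimization

We now show that Proposition 2 has no analogue when both variables minimize. The proof reduces the problem to estimating a sum of Gaussian vectors from a little information about each. It is related to lower bounds for distributed mean estimation [20]. For lower bounds with function values alone, see [6].

Let $n\ge2$ and $1\le m\le n$. Let $X$ be the ball of radius $10n$ in $\mathbb R^n$ and $Y$ the unit ball in $\mathbb R^m$, both centered at the origin. Let $\mathcal F$ be the class of jointly convex functions $F$ on $X\times Y$, each given with a selection $(F_x,F_y)$ of its subgradients such that $\|F_x\|\le1$ and $\|F_y\|\le10n$.

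An *$x$-call* at a point returns $F$ and $F_x$, and a *$y$-call* returns $F$ and $F_y$. The two answers at one point form a joint subgradient, so the usual cutting-plane methods apply to this class.

**Proposition 5** Let $\epsilon=1/(40\sqrt n)$. Suppose that a randomized method makes at most $T_x$ $x$-calls and at most $T_y$ $y$-calls, and returns an $\epsilon$-minimizer of each $F\in\mathcal F$ with probability at least $9/10$. Then

$$T_x+mT_y\ge\frac{nm}{600\ln n}.$$

**Proof.** Let $b_1,\dots,b_n$ be independent standard Gaussian vectors in $\mathbb R^m$, and let $S=\sum_ib_i$. Define

$$F(x,y)=\max_{i\le n}\,(x^i+b_i'y)-\frac1n\sum_{i=1}^nx^i .$$

If $i$ is the smallest maximizing index, the selected subgradient is $(e_i-\frac1n\mathbf 1,\ b_i)$, where $e_i$ is the $i$th unit vector and $\mathbf 1$ is the vector of ones.

We extend the method to all answer sequences, keeping its budgets and keeping its output $(\hat x,\hat y)$ in $X\times Y$. We may assume that it makes exactly $T=T_x+T_y$ calls.

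*The output is correlated with $S$.* By Markov's inequality, $\sum_i\|b_i\|^2\le100nm$ with probability at least $0.99$. On this event $F\in\mathcal F$, and the vector with components $x^i=-b_i'y$ lies in $X$ for every $y\in Y$. We always have $F(x,y)\ge S'y/n$, with equality at that vector. Hence $\min F=-\|S\|/n$ on this event.

It follows that $-S'\hat y\ge\|S\|-n\epsilon$ outside an event of probability at most $0.11$. On that event, $-S'\hat y\ge-\|S\|$. Moreover, $\mathbb E\|S\|^2=nm$ and $\mathbb E\|S\|\ge\mathbb E\|S\|_1/\sqrt m=\sqrt{2nm/\pi}$. The Cauchy–Schwarz inequality now gives

$$\mathbb E[-S'\hat y]\ge\Big(\sqrt{2/\pi}-\tfrac1{40}-2\sqrt{0.11}\Big)\sqrt{nm}\ge\tfrac1{10}\sqrt{nm}.\tag{10}$$

Fix the internal randomness of the method so that (10) still holds. From now on the method is deterministic.

*The record of the calls.* Suppose that a call at $(x,y)$ has selected index $i$. We reveal $i$, together with $b_i'y$ for an $x$-call or all of $b_i$ for a $y$-call. These data determine the answer.

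Let $W_i\subset\mathbb R^m$ be the span of the directions along which $b_i$ has been revealed. Whenever $W_i$ grows, extend its orthonormal basis by the Gram–Schmidt procedure, and append the new coordinates of $b_i$ to a list $z$. The length of $z$ is at most $r=T_x+mT_y$.

The *record* is $\mathcal R=(\iota,z)$, where $\iota\in\{1,\dots,n\}^T$ lists the selected indices. It determines the queries, the output, the final spaces $W_i$, and the projections $u_i$ of $b_i$ on $W_i$. Note that $\sum_i\|u_i\|^2=\|z\|^2$.

*The law of the record.* Fix a sequence $\iota$. Consider the *forced run*, in which the $t$th call is answered from the affine piece with index $\iota_t$, whether or not that piece is maximal. In this run, $z$ consists of adaptively chosen orthonormal coordinates of a standard Gaussian vector. Its entries are therefore successively standard normal given the past. Given $z$, the residuals $b_i-u_i$ are independent standard Gaussian vectors in the spaces $W_i^\perp$.

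By induction on $t$, the true index sequence equals $\iota$ exactly when the queries $(x_t,y_t)$ of the forced run satisfy

$$x_t^i+b_i'y_t\le x_t^{\iota_t}+b_{\iota_t}'y_t\qquad\text{for all }t\text{ and all }i\ne\iota_t,$$

with strict inequality for $i<\iota_t$. In that case the two runs coincide. The right-hand sides are determined by $(\iota,z)$. Hence these conditions take the form $b_i-u_i\in A_i$, $i=1,\dots,n$, where the sets $A_i\subset W_i^\perp$ are determined by the record. Let $\rho_i$ be the standard Gaussian measure of $A_i$ in $W_i^\perp$.

Two facts follow. First, given the true record, the residuals are independent, and the $i$th is a standard Gaussian vector conditioned on $A_i$. Second, every nonnegative function $H$ of the record satisfies

$$\mathbb E H=\sum_\iota\mathbb E_\iota\Big[H\prod_i\rho_i\Big],$$

where $\mathbb E_\iota$ refers to the forced run.

Take $H=e^{\|z\|^2/4}/\prod_i\rho_i$ when the denominator is positive, which is almost surely the case in the true run, and $H=0$ otherwise. A standard normal $\zeta$ has $\mathbb Ee^{\zeta^2/4}=\sqrt2$, so $\mathbb EH\le n^T2^{r/2}$. By Jensen's inequality,

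$$\mathbb E\Big[\tfrac14\|z\|^2+\sum_i\ln\frac1{\rho_i}\Big]\le T\ln n+\frac r2\ln2\le\frac32\,r\ln n .\tag{11}$$

*The record says little about $S$.* Suppose that a standard Gaussian vector $\zeta$, conditioned on a set $A$ of measure $\rho$, has mean $\omega$. Then

$$e^{\|\omega\|^2}\le\mathbb E[e^{\omega'\zeta}\mid A]\le e^{\|\omega\|^2/2}/\rho,$$

so $\|\omega\|^2\le2\ln(1/\rho)$. Thus $\bar b_i=\mathbb E[b_i\mid\mathcal R]$ satisfies $\|\bar b_i\|^2\le\|u_i\|^2+2\ln(1/\rho_i)$. By (11),

$$\sum_i\mathbb E\|\bar b_i\|^2\le6r\ln n .$$

Let $\bar S=\sum_i\bar b_i$. Since the $b_i$ are independent given $\mathcal R$,

$$nm-\mathbb E\|\bar S\|^2=\mathbb E\|S-\bar S\|^2=\sum_i\mathbb E\|b_i-\bar b_i\|^2=nm-\sum_i\mathbb E\|\bar b_i\|^2 .$$

Hence $\mathbb E\|\bar S\|^2\le6r\ln n$. The vector $\hat y$ is a function of the record and has norm at most one, so

$$\mathbb E[-S'\hat y]=\mathbb E[-\bar S'\hat y]\le\sqrt{6r\ln n}.$$

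Comparing this with (10) completes the proof. ∎

For example, let $m=\lceil\sqrt n\rceil$. Joint minimization then requires $T_x+mT_y=\Omega(n^{3/2}/\ln n)$, even with randomization and function values. For convex-concave functions with the same sets, subgradient bounds, and accuracy, we have $\ell=O(\ln n)$. Proposition 2 then makes the corresponding sum $O(n\ln^3n)$, deterministically and without values.

The lower bound extends to monotone variational inequalities. Suppose that $\hat z\in X\times Y$ satisfies $(F_x(z),F_y(z))'(\hat z-z)\le\epsilon'$ for all $z\in X\times Y$, and let $V=40n\ge\epsilon'$. Integrating along the segment from $\hat z$ to a minimizer gives

$$F(\hat z)-\min F\le\int_0^1\min\{V,\epsilon'/t\}\,dt=\epsilon'\big(1+\ln(V/\epsilon')\big).$$

Therefore no method that works for all bounded monotone operators can attain the counts of Proposition 2.

## 7 Conclusions

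For convex-concave functions with bounded subgradients on compact convex sets, we have shown that each partial subgradient oracle can be called, up to logarithmic factors, as few times as if the other variable were absent. In Lagrangian decomposition under the Slater condition, $\tilde O(m)$ prices suffice, and agent $i$ computes $\tilde O(n_i+m)$ subgradients in total. The corresponding two-block statement is false for joint convex minimization and for monotone variational inequalities.

Our results concern oracle calls only. The centroid computations are not counted, and the weighted centroid rule needs a coordinator and calls the agents one at a time. We do not know whether the extra logarithmic factors in Proposition 2 are necessary, or whether the term $m$ in the bound for a small block can be removed when $N>1$.
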